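\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assm}{Assumption}[section]
\newtheorem{rmrk}{Remark}[section]

\newcommand{\rea}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Globally Convergent Adaptive Speed Observer for Linearly Parameterized Mechanical Systems with Unknown Inertia and Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero and Ortega gave a globally convergent speed observer that adapts to constant disturbances and to some of the linear friction coefficients, for systems whose inertia matrix is known and has zero Riemann symbols. We remove the restrictions on the Riemann symbols and on the location of the unknown coefficients, and we solve no partial differential equation. Moreover, the inertia matrix, the potential forces, the input gains and a smooth nonlinear friction law may all depend linearly on unknown parameters. We assume that the parameters lie in a known open convex set, possibly unbounded, on which the inertia matrix is positive definite, and that the friction forces and the power they supply grow at most quadratically with the speed. The observer is smooth and time--invariant. Without any excitation, its speed error tends to zero along every trajectory that exists for all time, and its state is bounded whenever the trajectory and the input are. On bounded, persistently exciting trajectories the parameters are identified as well.
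\end{abstract}

\section{Introduction}
\label{sec1}

Reconstructing the speed of a mechanical system from its position is a classical problem of observer design. When the model is known, Astolfi, Ortega and Venkatraman \cite{AOV} solved it globally by Immersion and Invariance (I\&I) \cite{AKO}, assuming only that the trajectories exist for all time. Romero and Ortega \cite{RO} proposed two adaptive observers. One applies to any known inertia matrix and rejects constant disturbances, but needs the friction to be known. The other, \cite[Proposition 1]{RO}, also adapts to unknown linear friction, under three restrictions. The inertia matrix must have zero Riemann symbols (ZRS) \cite{VOSS}. A partial differential equation (PDE) must be solved explicitly. Finally, a friction coefficient may be unknown only if the corresponding row of a factor of the inverse inertia matrix is constant. These restrictions are left as open problems in \cite[Section 7]{RO}.

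Later adaptive I\&I observers treat a class of systems with linear friction \cite{RMM}, and bounded motions with one degree of freedom and linear plus smoothed Coulomb friction \cite{ROFB}. Sliding--mode observers tolerate unstructured uncertainty, using discontinuous injections that are tuned from a bound on it \cite{DFL,AP}. For rigid manipulators with uncertain parameters, smooth globally convergent observers were given by Namvar \cite{NAM}, who uses no known bound on the speed, and by Lotfi and Namvar \cite{LN}, who need no excitation. We do not claim either of these two features as new.

In this paper the three restrictions of \cite{RO} are removed, and the class of uncertainties is enlarged. Under Assumptions \ref{ass1} and \ref{ass2} below, every linearly entering parameter of the model may be unknown, including those of the inertia matrix. The friction may be nonlinear, position dependent and non--monotone, provided it is smooth and satisfies quadratic growth bounds. The inertia matrix need not be uniformly bounded from above or below, and the position, speed and input may be unbounded. To our knowledge, no earlier observer has this scope.

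Several ingredients are borrowed. The splitting of the estimates into proportional and integral terms is that of I\&I. Replacing a PDE by an auxiliary filter and a scaling factor is the idea of \cite{KSA,AOV,RO}. The regressor filters are of Kreisselmeier's type \cite{KRE}; see \cite{SA} for filtered regressors in I\&I designs. Keeping an estimated inertia positive definite by means of a Bregman divergence follows \cite{LKP}, and monotonically adapted observer gains appear in \cite{BA}. The main work here is to combine them in one Lyapunov inequality in which every uncompensated term is multiplied by a signal that is integrable by construction.

Section \ref{sec2} states the problem and Section \ref{sec3} normalizes the model. The observer and the main result are in Section \ref{sec4}. Section \ref{sec5} deals with parameter convergence, Section \ref{sec6} with examples and Section \ref{sec7} with open questions.

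\medskip
\noindent\emph{Notation.} $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, $e_j$ are the Euclidean basis vectors, and $\col(\cdot)$ stacks its arguments. Given vectors or matrices $Y_0,\dots,Y_s$ and $\vartheta\in\rea^s$, we write
$$
Y_\vartheta:=Y_0+\sum_{i=1}^s\vartheta_iY_i .
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. A constant $c$ depends only on the model, its true parameters and the design choices. A constant $C$ may also depend on the solution under study, but not on time. Neither is used by the observer.

\section{Formulation of the Adaptive Speed Observation Problem}
\label{sec2}

We consider mechanical systems with $n$ degrees of freedom,
\begin{equation}
\label{sys}
\dot q=v,\qquad \mathbf p=M_\theta(q)v,\qquad
\dot{\mathbf p}=\tfrac12\nabla_q\big[v^\top M_\theta(q)v\big]+F_\theta(q,v)+\tau_\theta(q,u),
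\end{equation}
where $q,v,\mathbf p\in\rea^n$ are the position, speed and momenta, $u\in\rea^m$ is the input, and $\theta\in\rea^s$ is constant and \emph{unknown}. The mappings $M_i=M_i^\top$, $F_i$ and $\tau_i$, $i=0,\dots,s$, are smooth and known. The term $\tau_\theta$ collects the forces that do not depend on the speed, namely potential forces, inputs and disturbances. Accordingly, $F_i(q,0)=0$.

Only $q$ and $u$ are measured. The input is measurable and locally bounded and, as in \cite{AOV,RO}, the trajectory of \eqref{sys} is assumed to exist on $[0,\infty)$. Differential equations and inequalities hold for almost every $t$.

\begin{assm}
\label{ass1}
An open convex set $\Theta\subseteq\rea^s$ is known such that $\theta\in\Theta$ and $M_\vartheta(q)>0$ for all $\vartheta\in\Theta$ and $q\in\rea^n$.
\end{assm}

\begin{assm}
\label{ass2}
There are a known continuous function $a_0:\rea^n\to\rea_{>0}$ and a constant $c_0\ge0$, which need not be known, such that for all $q,v$ and $i=0,\dots,s$,
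$$
|\nabla_vF_i(q,v)|\le a_0(q)(1+|v|),\qquad v^\top F_\theta(q,v)\le c_0\,a_0(q)(1+|v|^2).
$$
\end{assm}

The problem is to find a smooth, time--invariant observer whose estimate $\hat v$ satisfies $\hat v-v\to0$ for all initial conditions, and whose state is bounded whenever $q$, $v$ and $u$ are. The last requirement excludes differentiators whose gain is simply driven to infinity.

\begin{rmrk}
\label{remRO}
The system of \cite{RO} is the case
\begin{equation}
\label{ro}
M_\theta=M(q),\qquad F_\theta=-\diag\{r_1,\dots,r_n\}v,\qquad \tau_\theta=-\nabla V(q)+G(q)u+d,
\end{equation}
with $M>0$, $V$, $G$ known and $\theta=\col(r,d)$. (The linear friction term is called Coulomb friction there.) Both assumptions hold automatically, with $\Theta=\rea^{2n}$ and $a_0=1$.
\end{rmrk}

\begin{rmrk}
The set $\Theta$ need not be bounded, and it need not restrict the parameters that do not enter $M_\theta$. The second inequality of Assumption \ref{ass2} holds with $c_0=0$ for every dissipative force. Both inequalities hold, whatever the signs of the parameters, if the Jacobians $\nabla_vF_i$ are bounded.
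\end{rmrk}

\section{A Normalized Representation}
\label{sec3}

In \cite{VOSS,RO} the momenta are normalized with a factor of the true inertia matrix. That matrix is now unknown, so we factor a nominal one. Fix any $\theta^0\in\Theta$ and any smooth square $T$ with $M_{\theta^0}^{-1}=TT^\top$, for instance the Cholesky factor. Put
$$
p:=T^{-1}(q)v,\qquad N_i:=T^\top M_iT,\qquad \omega:=\big(|T|^2+|T^{-1}|^2\big)^{1/2}\ge1 .
$$
For a function $Y(q)$ and $x\in\rea^n$, let $Y'[x]$ be its derivative in the direction $T(q)x$. It is linear in $x$, and $\dot Y=Y'[p]$ along \eqref{sys}. Since $N_\theta p=T^\top\mathbf p$, the system becomes
\begin{equation}
\label{sys2}
\dot q=T(q)p,\qquad \frac{d}{dt}\big[N_\theta(q)p\big]=f_\theta(q,p)+g_\theta(q,u),
\end{equation}
where $g_i:=T^\top\tau_i$ and
$$
f_i(q,x):=(T'[x])^\top M_iTx+T^\top\Big(\tfrac12\nabla_q[v^\top M_iv]+F_i(q,v)\Big)\Big|_{v=Tx}.
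$$
Note that $f_i(q,0)=0$. The argument $q$ is often omitted below.

\begin{lemma}
\label{lem1}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{itemize}
\item[(i)] The matrices $N_i$ are bounded on $\rea^n$. For each compact subset of $\Theta$ there is $\nu>0$ such that $\nu I_n\le N_\vartheta(q)\le\nu^{-1}I_n$ for all $q$ and all $\vartheta$ in that subset.
\item[(ii)] There is a smooth function $a(q)\ge1$, independent of $\theta$, such that $\omega\le ca$ and, for all $q,x,\bar x$ and $i$,
\begin{align}
|N_i'[x]|+|\omega'[x]|&\le c\,a|x|,\label{b1}\\
|f_i(x)-f_i(\bar x)|&\le c\,a(1+|x|+|\bar x|)|x-\bar x|,\label{b2}\\
x^\top f_\theta(x)-\tfrac12x^\top N_\theta'[x]x&\le c\,a(1+|x|^2).\label{b3}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $N_{\theta^0}=I_n$. For small $\alpha>0$ the points $\theta^0\pm\alpha e_i$ lie in $\Theta$, so $I_n\pm\alpha N_i>0$ for all $q$. This bounds $N_1,\dots,N_s$, hence also $N_0$, and gives the upper bound on $N_\vartheta$. Given a compact subset of $\Theta$, there is $\alpha>0$ such that $\vartheta+\alpha(\vartheta-\theta^0)\in\Theta$ for every $\vartheta$ in it. Then $(1+\alpha)N_\vartheta>\alpha I_n$, which is the lower bound.

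(ii) With $v=Tx$,
$$
\tfrac12x^\top N_\theta'[x]x=x^\top(T'[x])^\top M_\theta v+\tfrac12v^\top M_\theta'[x]v,
\qquad v^\top\nabla_q[v^\top M_\theta v]=v^\top M_\theta'[x]v .
$$
Hence the left side of \eqref{b3} equals $v^\top F_\theta(q,v)$, which is at most $c_0a_0\omega^2(1+|x|^2)$. Next, $N_i'[x]$ and $\omega'[x]$ are linear in $x$, and $f_i(x)$ is the sum of $T^\top F_i(q,Tx)$ and a quadratic mapping of $x$. All coefficients are known continuous functions of $q$. By Assumption \ref{ass2}, each of the required bounds therefore holds with a known continuous function in place of $a$. Take for $a$ a smooth majorant of these functions and of $1$.
\end{proof}

\begin{rmrk}
\label{rema}
If the $M_i$ and $T$ are periodic in every coordinate and $a_0$ is constant, one may take $a=1$.
\end{rmrk}

\section{Observer for Systems with Unknown Inertia, Friction and Disturbances}
\label{sec4}

\subsection{A preliminary lemma}

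The parameter estimate must stay in $\Theta$. This is enforced by the following standard construction from convex analysis.

\begin{lemma}
\label{lem2}
There is a smooth mapping $\Pi:\rea^s\to\Theta$, depending only on $\Theta$, with symmetric Jacobian $0<\nabla\Pi\le I_s$ and the following property. For each $\theta\in\Theta$ there is a smooth, radially unbounded $D:\rea^s\to\rea$ such that
\begin{equation}
\label{breg}
\nabla D(\zeta)=\Pi(\zeta)-\theta,\qquad D(\zeta)\ge\tfrac12|\Pi(\zeta)-\theta|^2 .
\end{equation}
On each bounded set, $D(\zeta)$ is at most a constant times $|\Pi(\zeta)-\theta|^2$. If $\Theta=\rea^s$, one may take $\Pi(\zeta)=\zeta$.
\end{lemma}

\begin{proof}
Let $\beta:\Theta\to\rea$ be smooth and convex, and tend to $+\infty$ at every boundary point. If $\Theta=\rea^s$, take $\beta=0$. Otherwise, one such function is obtained as follows. Exhaust $\Theta$ by nonempty compact convex sets $\mathcal C_j\subset\operatorname{int}\mathcal C_{j+1}$. Mollify the function $\dist(\cdot,\mathcal C_{j+1})/\dist(\mathcal C_{j+1},\partial\Theta)$ with an even kernel so narrow that the result $\beta_j$ vanishes on $\mathcal C_j$. Each $\beta_j$ is smooth, convex and nonnegative, and it is at least $1$ on $\partial\Theta$ by Jensen's inequality. The sum $\beta=\sum_j\beta_j$ is locally finite on $\Theta$ and has the required properties.

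Put $\psi(\vartheta):=\beta(\vartheta)+\frac12|\vartheta|^2$. For each $\zeta$, the function $\psi(\vartheta)-\zeta^\top\vartheta$ is strongly convex and has compact sublevel sets in $\Theta$. Its unique minimizer $\Pi(\zeta)$ satisfies $\nabla\psi(\Pi(\zeta))=\zeta$. By the inverse function theorem, $\Pi$ is smooth with Jacobian $(\nabla^2\psi)^{-1}$. Define
$$
D(\zeta):=\psi(\theta)-\psi(\Pi(\zeta))-\zeta^\top[\theta-\Pi(\zeta)].
$$
Differentiation gives the identity in \eqref{breg}. Taylor's formula on the segment from $\Pi(\zeta)$ to $\theta$ gives both bounds on $D$. Finally, $D$ is strictly convex and attains its minimum, at $\nabla\psi(\theta)$, so it is radially unbounded.
\end{proof}

\subsection{Signals of the observer}

The observer state consists of
$$
y_I\in\rea^{2n+s},\qquad w=\col(w_0,\dots,w_s)\in\rea^{n(s+1)},\qquad K\in\rea^{(2n+s)\times n},\qquad \mu\ge1,\qquad \ell\ge1 .
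$$
With $\xi,\eta\in\rea^n$ and $\zeta\in\rea^s$, the estimates are
\begin{equation}
\label{est}
y=\col(\xi,\eta,\zeta):=y_I-Kq,\qquad
\hat\theta:=\Pi(\zeta),\qquad
\hat p:=\xi+N_{\hat\theta}^{-1}w_{\hat\theta},\qquad
\hat v:=T\hat p .
\end{equation}
Let $\Omega\in\rea^{n\times s}$ have the columns $w_i-N_i(\hat p-\xi)$, $i=1,\dots,s$. For a free parameter $\delta>0$, define the gains
\begin{equation}
\label{gains}
\rho:=\big[1+\delta(a^2+|\xi|^2+|w|^2+|\hat p|^2)\big]^{1/2},\qquad
\gamma:=\mu\rho^6,\qquad k:=\ell^2\rho^3\gamma,
\end{equation}
and the mappings
$$
A:=\begin{bmatrix}k(\hat p-\xi)\\-k\eta\\0\end{bmatrix},\qquad
B:=\begin{bmatrix}-kI_n\\ \gamma I_n\\-\gamma\Omega^\top\end{bmatrix}T^{-1},\qquad E:=K-B .
$$
We would like to have $\dot y=A+B(\hat v-v)$. An exact realization would require solving a PDE, so instead the state $K$ is made to follow $B$. The matrix $B$ is a known smooth function of $(q,y,w,\mu,\ell)$. Let $dB[\,\cdot\,]$ be its differential with respect to these five arguments, and set
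\begin{equation}
\label{kap}
\begin{aligned}
\Lambda_j&:=dB[e_j,-Ke_j,0,0,0],&\qquad \kappa&:=\omega^2\Big(1+\sum_{j=1}^n|\Lambda_j|^2\Big),\\
\lambda&:=\gamma|\eta|^2+\kappa|E|^2,& b&:=\omega\Big(\sum_{i=0}^s|g_i(q,u)|^2\Big)^{1/2}.
\end{aligned}
\end{equation}

\subsection{Main result}

\begin{prop}
\label{pro1}
Let the system \eqref{sys} satisfy Assumptions \ref{ass1} and \ref{ass2}. Consider the smooth observer given by \eqref{est}--\eqref{kap} and
\begin{equation}
\label{obs}
\begin{aligned}
\dot w_i&=-kw_i+f_i(q,\hat p)+g_i(q,u)-N_i'[\hat p]\,\xi,\qquad i=0,\dots,s,\\
\dot\mu&=1-\mu+\delta b^4,\\
\dot\ell&=\ell^2\lambda,\\
\dot K&=dB[\hat v,A,\dot w,\dot\mu,\dot\ell]-\ell^2\kappa E,\\
\dot y_I&=A+K\hat v+\dot Kq,
\end{aligned}
\end{equation}
where each derivative on the right stands for its expression in an earlier line. For every trajectory of \eqref{sys} defined on $[0,\infty)$, and every initial observer state with $\mu(0),\ell(0)\ge1$, the solution of \eqref{obs} exists on $[0,\infty)$ and has the following properties.
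\begin{itemize}
\item[(i)] The errors $\hat v-v$ and $M_\theta(q)\hat v-\mathbf p$ are square integrable, and
$$
\lim_{t\to\infty}[\hat v(t)-v(t)]=0,\qquad \lim_{t\to\infty}[M_\theta(q(t))\hat v(t)-\mathbf p(t)]=0 .
$$
\item[(ii)] The estimate $\hat\theta$ stays in a compact subset of $\Theta$, and $\ell$ has a finite limit.
\item[(iii)] If $q$, $v$ and $u$ are bounded, so are the observer state and all its gains.
\end{itemize}
\end{prop}

\begin{proof}
Let $[0,t_f)$ be the maximal interval of existence of the observer solution. On it $\mu,\ell\ge1$, so $\rho,\gamma,\kappa\ge1$ and $k\ge\ell^2\gamma$. Write $N:=N_\theta$ and fix $\nu>0$ with $\nu I_n\le N\le\nu^{-1}I_n$.

\medskip\noindent\emph{Step 1: the error model.}
Define
$$
\tilde p:=\hat p-p,\qquad \tilde v:=T\tilde p,\qquad \tilde\theta:=\hat\theta-\theta,\qquad z:=w_\theta+N(\xi-p).
$$
The expression $w_\vartheta-N_\vartheta(\hat p-\xi)$ is affine in $\vartheta$, has Jacobian $\Omega$, and vanishes at $\vartheta=\hat\theta$. Its value at $\theta$ is therefore $-\Omega\tilde\theta$, that is,
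\begin{equation}
\label{alg}
N\tilde p=z+\Omega\tilde\theta .
\end{equation}
From \eqref{est} and \eqref{obs} we get $\dot y=A+K\tilde v$. With $\epsilon=\col(\epsilon_\xi,\epsilon_\eta,\epsilon_\zeta):=E\tilde v$, this reads
\begin{equation}
\label{ydot}
\dot\xi=k(p-\xi)+\epsilon_\xi,\qquad
\dot\eta=-k\eta+\gamma\tilde p+\epsilon_\eta,\qquad
\dot\zeta=-\gamma\Omega^\top\tilde p+\epsilon_\zeta .
\end{equation}
Using \eqref{sys2} and the equations of the $w_i$,
\begin{equation}
\label{zdot}
\dot z=-kz+\Delta+N\epsilon_\xi,\qquad \Delta:=f_\theta(\hat p)-f_\theta(p)-N'[\tilde p]\,\xi .
\end{equation}
Since $\dot B=dB[\hat v-\tilde v,A+K\tilde v,\dot w,\dot\mu,\dot\ell]$, we also have $\dot E=-\ell^2\kappa E+\sum_j\Lambda_j\tilde v_j$. As $|\tilde v|\le\omega|\tilde p|$, the definitions of $\kappa$ and $\lambda$ give
\begin{equation}
\label{Edot}
\frac{d}{dt}|E|^2\le-2\ell^2\kappa|E|^2+2\sqrt\lambda\,|\tilde p|,\qquad
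|\epsilon|\le\omega|E||\tilde p|\le\sqrt\lambda\,|\tilde p| .
\end{equation}

\medskip\noindent\emph{Step 2: a storage function for $z$.}
Put $p^*:=\xi+N^{-1}w_\theta$ and $\sigma:=N^{-1}z=p^*-p$. By \eqref{gains}, each of $a$, $\omega$, $|\xi|$, $|w|$, $|\hat p|$ and $|p^*|$ is at most $c\rho$. Together with \eqref{b1} and \eqref{b2}, this yields
\begin{equation}
\label{e1}
|z|\le c(\rho+|\tilde p|),\qquad |\tilde p|\le c(\rho+|z|),\qquad |\Delta|\le c\rho(\rho+|\tilde p|)|\tilde p| .
\end{equation}
By \eqref{zdot},
$$
\frac{d}{dt}\Big(\tfrac12z^\top N^{-1}z\Big)=-kz^\top N^{-1}z+P+z^\top\epsilon_\xi,\qquad
P:=\sigma^\top\Delta-\tfrac12\sigma^\top N'[p]\sigma .
$$
Although $P$ contains cubic terms, we claim that
\begin{equation}
\label{e2}
P\le c\rho^2(|z|^2+|\tilde p|^2).
\end{equation}
If $|\tilde p|\le\rho$, then $|\Delta|\le c\rho^2|\tilde p|$ and $|N'[p]|\le c\rho^2$, and \eqref{e2} follows. If $|\tilde p|>\rho$, expand
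\begin{align*}
P={}&\Big[p^\top f_\theta(p)-\tfrac12p^\top N'[p]p\Big]-p^{*\top}f_\theta(p)\\
&+\sigma^\top\big(f_\theta(\hat p)-N'[\tilde p]\xi\big)-\tfrac12p^{*\top}N'[p](p^*-2p).
\end{align*}
In this case $|p|,|\sigma|\le c|\tilde p|$ and
$$
|f_\theta(p)|\le c\rho|\tilde p|^2,\qquad |f_\theta(\hat p)|+|N'[\tilde p]\xi|\le c\rho^2|\tilde p|,\qquad |N'[p]|\le c\rho|\tilde p| .
$$
The bracket is at most $c\rho|\tilde p|^2$ by \eqref{b3}, and each of the other three terms is at most $c\rho^2|\tilde p|^2$. This proves \eqref{e2}.

Let $h:=|z|^2/(1+|z|^2)\le1$. By \eqref{e1}, $|z|^2=(1+|z|^2)h\le c(\rho^2h+|\tilde p|^2)$. Hence \eqref{e2} gives a constant $c_1$ such that
$$
P\le c_1\gamma(h+|\tilde p|^2).
$$
Again by \eqref{e1}, and by Young's inequality,
$$
\frac{z^\top\Delta}{1+|z|^2}\le\sqrt h\,|\Delta|\le c\rho^2\sqrt h\,|\tilde p|+c\rho|\tilde p|^2\le\tfrac12\gamma h+c\gamma|\tilde p|^2 .
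$$
Define
$$
S:=\tfrac12z^\top N^{-1}z+c_1\ln(1+|z|^2).
$$
In the resulting bound on $\dot S$, the terms in $h$ add up to $c_1(\gamma-2k+\gamma)h\le0$. Therefore, for some constant $c_2$,
\begin{equation}
\label{Sdot}
\dot S\le-\nu k|z|^2+c_2\gamma|\tilde p|^2+c|z||\epsilon| .
\end{equation}

\medskip\noindent\emph{Step 3: the Lyapunov inequality.}
Take $D$ from Lemma \ref{lem2}. By \eqref{breg}, \eqref{ydot} and \eqref{zdot},
\begin{equation}
\label{cross}
\frac{d}{dt}\big[D(\zeta)-\eta^\top z\big]
=-\gamma\tilde p^\top(\Omega\tilde\theta+z)+2k\eta^\top z-\eta^\top\Delta
+\tilde\theta^\top\epsilon_\zeta-z^\top\epsilon_\eta-\eta^\top N\epsilon_\xi .
\end{equation}
By \eqref{alg}, the first term on the right is $-\gamma\tilde p^\top N\tilde p\le-\nu\gamma|\tilde p|^2$. Set $c_3:=(c_2+2)/\nu$, $c_4:=1+c_3^2/\nu$ and
$$
U:=S+c_3\big[D(\zeta)-\eta^\top z\big]+c_4|\eta|^2+|E|^2 .
$$
The inequality
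\begin{equation}
\label{young}
c_3|\eta||z|\le\frac\nu4|z|^2+\frac{c_3^2}{\nu}|\eta|^2
\end{equation}
shows that
\begin{equation}
\label{Ulow}
U\ge\frac\nu4|z|^2+c_3D(\zeta)+|\eta|^2+|E|^2 .
\end{equation}
In particular $|z|+|\eta|+|\tilde\theta|\le c\sqrt U$. Now combine \eqref{ydot}, \eqref{Edot}, \eqref{Sdot} and \eqref{cross}. Bounding $2c_3k\eta^\top z$ by means of \eqref{young}, we obtain
$$
\dot U\le-\frac\nu2k|z|^2-2\gamma|\tilde p|^2-2k|\eta|^2-2\ell^2\kappa|E|^2+R,
$$
where
$$
R:=c_3|\eta||\Delta|+2c_4\gamma|\eta||\tilde p|+2\sqrt\lambda\,|\tilde p|+c\sqrt U\,|\epsilon| .
$$
From \eqref{e1}, $|\Delta|\le c\rho(\rho+|z|)|\tilde p|\le c\gamma\sqrt{1+U}\,|\tilde p|$. Also $\gamma|\eta|\le\sqrt{\gamma\lambda}$ and $|\epsilon|\le\sqrt\lambda|\tilde p|$. Thus, for some constant $c_5$,
$$
R\le c\sqrt{\lambda(1+U)}\,\sqrt\gamma\,|\tilde p|\le\gamma|\tilde p|^2+c_5\lambda(1+U).
$$
Since $k\ge\ell^2\gamma$, we arrive at
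\begin{equation}
\label{Udot}
\dot U\le-\frac\nu2k|z|^2-\gamma|\tilde p|^2-2\ell^2\lambda+c_5\lambda(1+U).
\end{equation}
The constant $c_5$ is unknown, but it need not be dominated. Indeed, the equation of $\ell$ says that $\lambda=-\frac{d}{dt}(1/\ell)$. Consequently $\int_0^{t_f}\lambda\le1$, and
$$
\frac{d}{dt}\Big[e^{c_5/\ell}(1+U)\Big]=e^{c_5/\ell}\big[\dot U-c_5\lambda(1+U)\big]\le-\gamma|\tilde p|^2-2\dot\ell .
$$
Integration gives, for all $t<t_f$,
\begin{equation}
\label{master}
U(t)+2[\ell(t)-\ell(0)]+\int_0^t\gamma|\tilde p|^2\le e^{c_5}[1+U(0)].
\end{equation}
By \eqref{Ulow} and the radial unboundedness of $D$, the signals $z,\zeta,\eta,E$ and $\ell$ are bounded on $[0,t_f)$. No bound on $q$, $v$ or $u$ has been used so far.

\medskip\noindent\emph{Step 4: existence and boundedness.}
Suppose that $q$, $p$ and $u$ are bounded on $[0,t_f)$. This is automatic if $t_f<\infty$. By Step 3 and \eqref{Edot}, both $|\tilde p|^2$ and $|\epsilon|$ are integrable on $[0,t_f)$. Variation of constants in the first equation of \eqref{ydot} gives
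$$
|\xi(t)|\le|\xi(0)|+\sup|p|+\int_0^{t_f}|\epsilon| .
$$
It follows that $|\dot w_i+kw_i|\le C(1+|\tilde p|^2)$. As $k\ge1$, the vector $w$ is bounded. So is $\mu$, because $b$ is. All the arguments of $B$ are now bounded, and hence so are $B$, $K=B+E$ and $y_I=y+Kq$. The whole observer state is thus bounded on $[0,t_f)$. This rules out $t_f<\infty$ and proves (iii). Statement (ii) follows from Step 3, since $\zeta$ is bounded and $\ell$ is bounded and nondecreasing.

\medskip\noindent\emph{Step 5: convergence.}
We return to an arbitrary, possibly unbounded, trajectory. Let $\phi:=\omega|\tilde p|$. Then
$$
|\hat v-v|\le\phi,\qquad |M_\theta\hat v-\mathbf p|=|T^{-\top}N\tilde p|\le\phi/\nu,\qquad \mu\rho^4\phi^2\le c\gamma|\tilde p|^2 .
$$
By \eqref{master},
\begin{equation}
\label{int}
\int_0^\infty\mu\rho^4\phi^2<\infty .
\end{equation}
In particular $\phi$ is square integrable, and it remains to prove that $\phi\to0$. We have no bound on $\dot\phi$, so Barbalat's lemma does not apply.

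Write $\hat N:=N_{\hat\theta}$. By (ii) and Lemma \ref{lem1}, $\hat N$ and $\hat N^{-1}$ are bounded. Differentiating $\hat N\hat p=\hat N\xi+w_{\hat\theta}$ gives
\begin{equation}
\label{hatp}
\frac{d}{dt}(\hat N\hat p)=f_{\hat\theta}(\hat p)+g_{\hat\theta}-N_{\hat\theta}'[\tilde p]\xi+\hat N(\epsilon_\xi-k\tilde p)+\sum_{i=1}^s(N_i\xi+w_i)\dot{\hat\theta}_i .
\end{equation}
Solving \eqref{hatp} for $\dot{\hat p}$ and \eqref{sys2} for $\dot p$, we find
\begin{align*}
\dot{\tilde p}+k\tilde p={}&\epsilon_\xi+\hat N^{-1}\Big(\Omega\dot{\hat\theta}+f_{\hat\theta}(\hat p)+g_{\hat\theta}-N_{\hat\theta}'[\tilde p]\xi-N_{\hat\theta}'[p]\hat p\Big)\\
&-N^{-1}\Big(f_\theta(p)+g_\theta-N'[p]p\Big).
\end{align*}
Because the $N_i$ and $E$ are bounded, $|\Omega|\le C\rho$ and $|\epsilon|\le C\rho|\tilde p|$. Hence $|\dot{\hat\theta}|\le|\dot\zeta|\le C\gamma\rho|\tilde p|$. At times when $0<\phi\le1$ we also have $|p|\le C\rho$, so
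$$
|\dot{\tilde p}+k\tilde p|\le C\big(\gamma\rho^2|\tilde p|+\rho^3+b/\omega\big),\qquad |\dot\omega|\le C\rho^2 .
$$
With $k\ge\rho^3\gamma$, this gives
$$
\dot\phi\le\gamma(C\rho^2-\rho^3)\phi+C(\rho^4+b).
$$
The first term on the right is positive only if $\rho<C$, and then it is at most a constant times $\mu$. Therefore
\begin{equation}
\label{phidot}
\dot\phi\le C(\mu\rho^4+b)\qquad\text{whenever }0<\phi\le1 .
\end{equation}

Suppose that $\phi\not\to0$. Since $\phi$ is continuous and $\liminf_{t\to\infty}\phi=0$, there are $\alpha\in(0,\frac12]$ and intervals $[t_1,t_2]$, with $t_1$ arbitrarily large, on which
$$
\phi(t_1)=\alpha\le\phi(t)\le2\alpha=\phi(t_2).
$$
Let $J:=\int_{t_1}^{t_2}\mu\rho^4$. Then $J\le\alpha^{-2}\int_{t_1}^\infty\mu\rho^4\phi^2$, so $J\to0$ as $t_1\to\infty$ by \eqref{int}. The equation of $\mu$ gives
$$
\delta\int_{t_1}^{t_2}\frac{b^4}{\mu^3}\le\int_{t_1}^{t_2}\frac{\dot\mu+\mu}{\mu^3}\le\frac12+J .
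$$
By H\"older's inequality,
$$
\int_{t_1}^{t_2}b\le\Big(\int_{t_1}^{t_2}\frac{b^4}{\mu^3}\Big)^{1/4}\Big(\int_{t_1}^{t_2}\mu\Big)^{3/4}\le C(1+J)^{1/4}J^{3/4}.
$$
Integrating \eqref{phidot} over $[t_1,t_2]$ now yields $\alpha\le C[J+(1+J)^{1/4}J^{3/4}]$, which is false for large $t_1$. Hence $\phi\to0$, and (i) is proved.
\end{proof}

By Remark \ref{remRO}, the problem left open in \cite{RO} is a special case.

\begin{cor}
\label{cor1}
Consider \eqref{sys}, \eqref{ro} with any known smooth inertia matrix $M(q)>0$, and with the disturbance $d$ and all $n$ friction coefficients unknown. With $\hat\theta=\zeta$ and $\hat{\mathbf p}:=M(q)\hat v$, the observer of Proposition \ref{pro1} ensures $\hat{\mathbf p}-\mathbf p\to0$ and boundedness of $\hat\theta$ along every trajectory defined on $[0,\infty)$.
\end{cor}

\begin{rmrk}
In \cite[Proposition 1]{RO}, ZRS makes the speed injection integrable and removes the Coriolis terms, while the constant rows make the parameter injection integrable. Here both injections are realized through $K$, and the mismatch is absorbed by the last term of \eqref{Udot}. The Coriolis terms are handled by \eqref{e2}. The auxiliary signal $\eta$ serves to dominate the unknown constant $c_2$: thanks to the cross term, \eqref{cross} can be given the arbitrarily large weight $c_3$, which appears only in the analysis.
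\end{rmrk}

\begin{rmrk}
The generality has a cost. The observer has $(n+1)(2n+s)+n(s+1)+2$ states. In Corollary \ref{cor1} this is $6n^2+5n+2$, whereas the observers of \cite{RO} have at most $4n+1$. The gains contain high powers of $\rho$, which we have not tried to minimize. Since $\delta>0$ is arbitrary, $\rho$ can be made close to $1$ on any prescribed bounded range of its arguments.
\end{rmrk}

\section{Parameter Convergence under Persistent Excitation}
\label{sec5}

Proposition \ref{pro1} does not assert that $\hat\theta\to\theta$, and without excitation this cannot be expected. To state a sufficient condition, let $\Psi(t)\in\rea^{n\times s}$ have the columns
$$
N_i(q(t))p(t)-\int_0^t\big[f_i(q,p)+g_i(q,u)\big],\qquad i=1,\dots,s .
$$
This matrix depends on the motion of the plant and not on the observer state.

\begin{prop}
\label{pro2}
In the setting of Proposition \ref{pro1}, let $q$, $v$ and $u$ be bounded. Suppose that there are $L,\alpha>0$ such that
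\begin{equation}
\label{pe}
\int_t^{t+L}\!\!\int_t^{t+L}\big|[\Psi(t')-\Psi(t'')]x\big|^2\,dt'dt''\ge\alpha|x|^2\qquad\text{for all }t\ge0,\ x\in\rea^s .
\end{equation}
Then $\hat\theta\to\theta$ and $M_{\hat\theta}(q)\hat v-\mathbf p\to0$. Moreover, there is a threshold $\ell_*$, which depends on $\theta$ but not on the input or the initial conditions, such that $\hat\theta-\theta$ and $\hat v-v$ decay exponentially if $\ell$ ever reaches $\ell_*$.
\end{prop}

\begin{proof}
All observer signals are bounded by Proposition \ref{pro1}(iii). Hence $|\dot{\hat\theta}|\le C|\tilde p|$ and, by \eqref{hatp},
$$
\Big|\frac{d}{dt}(\hat N\hat p)-f_{\hat\theta}(q,p)-g_{\hat\theta}(q,u)\Big|\le C|\tilde p| .
$$
Fix $t$ and put $J:=\int_t^{t+L}|\tilde p|$. On $[t,t+L]$ the estimate $\hat\theta$ differs from $\hat\theta(t)$ by at most $CJ$. Integrate the last relation between two times $t',t''$ of this window. Replace $\hat\theta$ by $\hat\theta(t)$ throughout, and $\hat p$ by $p$ at the end points. Subtracting the integral of \eqref{sys2} then gives
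$$
\big|[\Psi(t')-\Psi(t'')]\tilde\theta(t)\big|\le C\big(|\tilde p(t')|+|\tilde p(t'')|+J\big).
$$
We square, integrate in $t'$ and $t''$, and use \eqref{pe} to get
\begin{equation}
\label{thb}
|\tilde\theta(t)|^2\le C\int_t^{t+L}|\tilde p|^2 .
\end{equation}
The right side tends to zero by \eqref{master}. This proves $\hat\theta\to\theta$, and the claim on the momenta follows from Proposition \ref{pro1}(i).

Let $\ell_*:=\sqrt{c_5}$. Once $\ell\ge\ell_*$ this remains true, and \eqref{Udot} shows that $\mathcal V:=e^{c_5/\ell}U$ satisfies
$$
\dot{\mathcal V}\le-Q,\qquad Q:=\frac\nu2|z|^2+|\tilde p|^2+|\eta|^2+|E|^2 .
$$
Since $\zeta$ is bounded, $D\le C|\tilde\theta|^2$ by Lemma \ref{lem2}. Thus \eqref{thb} gives $\mathcal V(t)\le C\big[Q(t)+\int_t^{t+L}Q\big]$. Integrating this over a window of length $L$, and using that $\mathcal V$ is nonincreasing,
$$
L\,\mathcal V(t+2L)\le C\int_t^{t+2L}Q\le C\big[\mathcal V(t)-\mathcal V(t+2L)\big].
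$$
So $\mathcal V$ decreases by a fixed factor over each interval of length $2L$. Therefore $z$ and $\tilde\theta$ decay exponentially, and by \eqref{alg} so do $\tilde p$ and $\tilde v$.
\end{proof}

\begin{rmrk}
For the model \eqref{ro}, with $q,v,u$ bounded, condition \eqref{pe} holds if each $v_i$ has oscillation (maximum minus minimum) at least some $\alpha_0>0$ on every window of length $L$. To see this, let $x=\col(x_r,x_d)$ be a unit vector. Then $\dot\Psi x=T^\top(\diag\{v_i\}x_r-x_d)$. Let $\varepsilon$ be the maximum of $|\diag\{v_i\}x_r-x_d|$ on a window. Each component of $x_r$ has modulus at most $2\varepsilon/\alpha_0$, and hence $|x_d|\le C\varepsilon$. So $\varepsilon\ge1/C$. Moreover, $\dot\Psi x$ is Lipschitz in time, uniformly in $x$. On a subinterval of fixed length, its component along some fixed unit vector is therefore at least $1/C$, and \eqref{pe} follows.
\end{rmrk}

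\section{Physical Examples}
\label{sec6}

In the examples below the mapping $\Pi$ is explicit. It acts as the identity on the parameters that do not enter the inertia matrix. The gravity coefficients, input gains and constant disturbances may all be unknown. At each joint, whose speed $x$ is a fixed linear combination of the $v_i$, the friction may be any unknown linear combination of
$$
x,\qquad \tanh(x/v_c),\qquad e^{-(x/v_s)^2}\tanh(x/v_c),
$$
with $v_c,v_s>0$ known. These viscous, smoothed Coulomb and Stribeck terms have bounded derivatives, so Assumption \ref{ass2} holds with constant $a_0$.

\subsection{Two--link planar arm}

In absolute angles,
$$
M_\theta(q)=\begin{bmatrix}m_1&m_2\cos(q_1-q_2)\\ m_2\cos(q_1-q_2)&m_3\end{bmatrix}.
$$
At $q_1=q_2$ the Gaussian curvature is $m_2/(m_1m_3-m_2^2)$. For $m_2\ne0$ the arm thus fails the ZRS condition, and \cite[Proposition 1]{RO} does not apply even if the $m_i$ are known.

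The inertia matrix is positive definite for all $q$ exactly when
$$
\mathcal M:=\begin{bmatrix}m_1&m_2\\ m_2&m_3\end{bmatrix}>0 .
$$
This defines an open convex cone, so Assumption \ref{ass1} requires no information on the masses. Use the coordinates $(m_1,\sqrt2m_2,m_3)$, and identify the corresponding part of $\zeta$ with a symmetric matrix $Z$ in the same way. The choice $\beta=-\ln\det\mathcal M$ in Lemma \ref{lem2} gives $\hat{\mathcal M}-\hat{\mathcal M}^{-1}=Z$, that is,
\begin{equation}
\label{pi}
\hat{\mathcal M}=\tfrac12\big[Z+(Z^2+4I_2)^{1/2}\big].
\end{equation}
By Remark \ref{rema}, with the Cholesky factor we may take $a=1$.

\subsection{Cart--pendulum and 2D spider crane}

The inertia matrices are, respectively,
$$
\begin{bmatrix}m_1&m_2\cos q_2\\ m_2\cos q_2&m_3\end{bmatrix},\qquad
\begin{bmatrix}m_1&0&m_2\cos q_3\\0&m_1&m_2\sin q_3\\ m_2\cos q_3&m_2\sin q_3&m_3\end{bmatrix}.
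$$
The first system is cited in \cite{RO} as one whose PDE cannot be solved explicitly. For the second, \cite{RO} adapts to one of the three friction coefficients, with known masses and cable length. Both matrices are positive definite for all $q$ exactly when $\mathcal M>0$. Proposition \ref{pro1} therefore applies with \eqref{pi} and $a=1$, with the $m_i$ and all friction coefficients unknown.

\subsection{Revolute--prismatic arm}

Here $M_\theta(q)=\diag\{m_1+m_2q_2^2,\;m_2\}$ with $m_1,m_2>0$. The inertia matrix is unbounded, and so may be the motion. The choice $\beta=-\ln m_1-\ln m_2$ gives $\hat m_i=\frac12\big(\zeta_i+\sqrt{\zeta_i^2+4}\big)$, and Proposition \ref{pro1} applies with $a$ chosen as in Lemma \ref{lem1}.

\section{Future Research}
\label{sec7}

The results are theoretical and assume exact position measurements. Under persistent noise the nondecreasing gain $\ell$ may drift, so a robust modification and a numerical study are needed before the observer is used in practice. It would also be useful to know whether the number of states can be made linear in $n+s$.

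Without excitation we obtain the integral bound \eqref{master} but no pointwise rate. Whether a smooth observer with bounded gains can converge exponentially in that case, under the present assumptions, is not settled here. Discontinuous or dynamic friction, and parameters that enter nonlinearly such as $v_c$ and $v_s$, are also outside the scope of Proposition \ref{pro1}.

\end{document}
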